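\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}

\title{Markov Missing Graphs without Complete Cases:\\ Nonparametric Identification from Small Response Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Markov missing graph (MMG) of Yang and Chen identifies the full-data distribution when every connected block of missing variables is sometimes observed together with all of its neighbors. This forces some records to contain more variables than the treewidth of the graph. We show that it is enough to observe each variable with its earlier neighbors in some ordering. Under this condition we construct a nonparametrically saturated MMG that extends the original one, recovers Markov distributions under missing completely at random, and has an influence function for the mean of every bounded function. Records with $\delta+1$ variables suffice, where $\delta$ is the degeneracy of the graph, so three suffice on a square lattice of any size. Conversely, for continuous variables, no saturated model has these properties if records contain at most $\sqrt{\delta}/6$ variables. For categorical variables we give a necessary and sufficient condition and extend recovery to missing at random.
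\end{abstract}

\noindent\textbf{Keywords:} graph degeneracy, imputation, missing not at random, nonparametric identification, positivity

\section{Introduction}

Many data sets contain no complete record. Split questionnaires, rotating test batteries and merged studies observe only a few variables on any one unit. An analysis of such data rests on an identifying assumption. Ideally the assumption is nonparametrically saturated \citep{robins}, meaning that it assigns exactly one full-data distribution to each observed-data distribution and so can never conflict with the data.

The standard saturated models for nonmonotone missingness are anchored at the complete cases. Examples are the complete-case missing value restriction \citep{little}, the no self-censoring model \citep{sadinle,malinsky} and pattern graphs \citep{chen}. \citet{simas} study saturated models for categorical data as selections made by convex optimization. Graphs on the variables offer a way around complete cases. \citet{phung} treat missing-data graphs with unsupported patterns; their general algorithm starts from complete cases, and they give an example that does without them. \citet{hoang} identify a correctly specified directed graphical model under missing at random (MAR) when each variable is observed with its parents. For undirected graphs, \citet{yang} introduced the Markov missing graph (MMG) and the principle of available information (PAI). They proved nonparametric identification (their Theorem~1) and recovery of a graphical model under missing completely at random (MCAR; their Theorem~5), and they derived the influence function of a coordinate mean (their Theorem~6).

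A separate literature reconstructs graphical models from marginals. It is classical that a positive discrete Markov distribution is determined by its clique marginals \citep{lauritzen}. However, marginals taken from different response patterns can be incompatible \citep{berrett}, and positive marginals need not come from a positive table \citep{eriksson}. In Gaussian models, \citet{bendavid} bounded the sample size needed for a maximum likelihood estimate between the subgraph connectivity and the degeneracy of the graph, each plus one. That result concerns a different problem, but it is the closest analogue of our graphical bounds.

Two questions remain open in this work. First, PAI uses records in which a whole missing block and its boundary are observed. This requires patterns larger than the treewidth, and so does triangulating the graph in order to use a directed model. Can smaller patterns suffice? Second, it is not known which sets of patterns allow saturation, recovery and an influence function to hold together.

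\emph{Main Results.} We address both questions.
\begin{itemize}
\item We extend the identification theorem of \citet{yang} to every pattern support with \emph{ordered availability}, for continuous, discrete or mixed variables (Theorem~\ref{thm:main}). The model agrees with PAI wherever PAI is defined, and it retains recovery and efficiency theory. The required pattern size falls from at least the treewidth plus one to the degeneracy plus one.
\item For categorical variables, we characterize exactly when such a model exists. Whenever it does, there is also one that recovers the truth under MAR (Theorem~\ref{thm:finite}).
\item We prove a lower bound on the pattern size for every graph (Theorem~\ref{thm:lower}). It follows that patterns of bounded size suffice for a class of graphs if and only if the class has bounded degeneracy.
\end{itemize}

\emph{Outline.} Section~\ref{sec:mmg} states the identification theorem, and Section~\ref{sec:learning} builds the model by convex risk minimization. Section~\ref{sec:theory} compares it with PAI and gives the characterization, the efficiency theory and the lower bound. Section~\ref{sec:discussion} discusses limitations. All proofs are in the Appendix.

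\subsection{Notations and Graph Theory}

Let $V=\{1,\dots,d\}$. The variable $X_j$ takes values in a Borel subset $\cX_j$ of a Euclidean space, with a reference probability measure $\lambda_j$ that is not a point mass. Densities and integrals refer to products of these measures, and $\lambda$ is the full product on $\cX=\prod_j\cX_j$. In the \emph{finite case}, each $\cX_j$ is finite and $\lambda_j$ is uniform. We write $q_A$ for the marginal of $q$ on $A\subseteq V$.

We identify a response pattern with the set $r\subseteq V$ of observed variables and put $\bar r=V\setminus r$. The \emph{support} $\cR$ is the set of values that the random pattern $R$ takes with positive probability. A set $A$ is \emph{available} if $A\subseteq r$ for some $r\in\cR$. In that case $\mu_A$ denotes the density of $X_A$ given $R\supseteq A$. The support consisting of all $k$-element sets is $\cR_k$.

An observed-data law is a family $p=(p_r)_{r\in\cR}$, where $p_r(x_r)$ is the density of $(X_r,R=r)$. Let $\cP$ be the set of all such laws with every $\log p_r$ bounded. In the supremum norm, $\cP$ is an open subset of the hyperplane $\sum_r\int p_r=1$, and derivatives on $\cP$ are Fr\'echet derivatives in this norm. No compatibility between the $p_r$ is assumed.

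Let $G$ be an undirected graph on $V$. For $s\subseteq V$, let $N(s)$ be the set of vertices outside $s$ with a neighbor in $s$, and let $\bar N(s)=s\cup N(s)$. Let $S(r)$ be the set of connected components of the subgraph induced by $\bar r$. Members of $\bigcup_{r\in\cR}S(r)$ are \emph{connected patterns}. The \emph{degeneracy} $\delta(G)$ is the largest minimum degree of a subgraph. Equivalently, it is the least $\delta$ such that some ordering gives each vertex at most $\delta$ earlier neighbors. It never exceeds the treewidth.

Let $\cC$ be the set of cliques of $G$, not necessarily maximal and including $\emptyset$. With $E_j$ denoting integration over $x_j$, the Hoeffding projections are
\[
\Pi_A=\prod_{j\in A}(I-E_j)\prod_{j\notin A}E_j,\qquad \Pi=\sum_{C\in\cC}\Pi_C .
\]
The $\Pi_A$ are mutually orthogonal projections of $L^2(\lambda)$, they are bounded on $L^1$ and $L^\infty$, and $\sum_{B\subseteq A}\Pi_B$ integrates out the variables outside $A$. The range $H$ of $\Pi$ consists of the sums of square-integrable functions of cliques. Put $H_\infty=H\cap L^\infty$, and let $\cQ$ be the set of densities $q$ with $\log q\in H_\infty$. These are the densities that factorize over $G$ and are bounded away from $0$ and $\infty$.

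\section{Markov Missing Graphs with Sparse Pattern Support}\label{sec:mmg}

An MMG imputes each connected block of missing variables from its boundary. With one submodel $\kappa_s$ for each connected pattern, the full-data density is
\begin{equation}\label{eq:mmg}
\Phi(x,r)=p_r(x_r)\prod_{s\in S(r)}\kappa_s(x_s\mid x_{N(s)}).
\end{equation}
PAI takes each submodel from the records in which all of its variables are observed:
\begin{equation}\label{eq:pai}
\kappa_s(x_s\mid x_{N(s)})=\mu_{\bar N(s)}(x_s\mid x_{N(s)}).
\end{equation}
The right side is defined only if such records occur. Theorem~1 of \citet{yang} therefore relies implicitly on the following condition.
\begin{itemize}
\item[(P)] The set $\bar N(s)$ is available for every connected pattern $s$.
\end{itemize}

\textbf{Identification rules.} When (P) fails, one could obtain identification trivially by fixing the remaining submodels at will. A meaningful extension has to keep the other two properties of PAI as well.

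\begin{definition}\label{def:rule}
An \emph{MMG rule} assigns conditional densities $\kappa_s$ to every $p\in\cP$, and hence a full-data density $\Phi_p$ through \eqref{eq:mmg}.
\begin{enumerate}
\item The rule is \emph{valid} if $\Phi_p(x,r)=\pi_rq(x)$ whenever $p_r=\pi_rq_r$ for some $q\in\cQ$ and positive probabilities $(\pi_r)_{r\in\cR}$.
\item The rule is \emph{regular} if, for every bounded $g$, the mean $\psi_g(p)=\sum_r\int g(x)\Phi_p(x,r)\,d\lambda$ is differentiable at every $p\in\cP$, with derivative $\dot p\mapsto\sum_r\int\varphi_p(x_r,r)\dot p_r(x_r)$ for a square-integrable $\varphi_p$ of mean zero under $p$.
\end{enumerate}
\end{definition}

Validity is recovery of the graphical model under MCAR. In a regular rule, $\varphi_p$ is the efficient influence function, because the observed-data model is nonparametric.

\textbf{Ordered availability.} We replace (P) by the following condition.
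\begin{itemize}
\item[(O)] The variables can be numbered so that every family $F_j=\{j\}\cup\{i<j:i\in N(\{j\})\}$ is available.
\end{itemize}
No fill-in edges are added, so a Markov density need not be the product of its family conditionals. Under (O) every clique is available, since it lies in the family of its last vertex.

\subsection{Nonparametric Identification}

\begin{theorem}\label{thm:main}
Assume \textup{(O)}. The restrictions \eqref{eq:mmg} and \eqref{eq:rule}, the latter constructed in Section~\ref{sec:learning}, nonparametrically identify the full-data distribution: every $p\in\cP$ is the observed-data law of exactly one $\Phi_p$ that satisfies them. Moreover:
\begin{enumerate}
\item[(i)] the submodel $\kappa_s$ equals the PAI submodel \eqref{eq:pai} whenever $\bar N(s)$ is available;
\item[(ii)] the rule is valid;
\item[(iii)] the rule is regular, and $p\mapsto\Phi_p$ is infinitely differentiable in the supremum norm.
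\end{enumerate}
\end{theorem}

Condition (P) implies (O) by Proposition~\ref{prop:pai}, and under (P) the model is exactly that of \citet{yang}. The next examples show how much weaker (O) is.

\begin{example}
Let $G$ be the cycle $1-2-3-4-5-1$, with patterns $\{1,2\}$, $\{2,3\}$, $\{3,4\}$ and $\{1,4,5\}$. Every connected pattern $s$ has $|\bar N(s)|\ge4$, so PAI defines none of the submodels. Condition (O) holds in the given numbering.
\end{example}

\begin{example}
The $n\times n$ lattice has treewidth $n$, so (P) requires a pattern with at least $n+1$ variables. In the row-by-row numbering, a family consists of a site and its left and upper neighbors. Three variables per record therefore suffice for every $n$. Proposition~\ref{prop:examples} shows that two do not.
\end{example}

\section{Statistical Learning from Available Cliques}\label{sec:learning}

We obtain the submodels that PAI leaves undefined from one Markov random field, fitted by applying the idea of PAI to each clique separately. In this section every clique is assumed available.

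\subsection{Clique Imputation Risk}

For $\eps\in\mathbb R$, define the strictly increasing function
\[
\ell_\eps(t)=\frac{e^t}{1+\eps^2e^t}+\eps^2t,
\]
and let $\Psi_\eps$ be an antiderivative. For $f\in H_\infty$, the \emph{clique imputation risk} is
\begin{equation}\label{eq:risk}
\int\Psi_\eps(f)\,d\lambda-\sum_{C\in\cC}\mathbb E\big[(\Pi_Cf)(X_C)\mid R\supseteq C\big].
\end{equation}
For $\eps=0$, this is the unnormalized negative log-likelihood of $e^f$, with each interaction averaged over the records that contain it. The risk is convex, and $f$ minimizes it if and only if
\begin{equation}\label{eq:score}
\Pi\,\ell_\eps(f)=\eta(p),\qquad\text{where }\eta(p)=\sum_{C\in\cC}\Pi_C\mu_C\in H_\infty .
\end{equation}

Let $\cM=\{(\pi_rq_r)_{r\in\cR}:q\in\cQ,\ \pi_r>0,\ \sum_r\pi_r=1\}$ be the set of observed laws generated by the graphical model under MCAR. On $\cM$ we have $\eta(p)=\Pi q$, so $f=\log q$ solves \eqref{eq:score} with $\eps=0$. Outside $\cM$ the $\mu_C$ may be incompatible, and the equation with $\eps=0$ may have no solution. \citet{chandra} handle inconsistent marginals by relaxing the matching constraints. We instead modify the exponential.

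\begin{lemma}\label{lem:exist}
For every right side in $H_\infty$, equation \eqref{eq:score} has at most one solution in $H_\infty$. If $\eps\ne0$, it has exactly one.
\end{lemma}

\subsection{Calibration of the Risk}\label{sec:calibration}

We want $\eps$ to vanish exactly on $\cM$, which gives both validity and existence. For regularity we also want $\eps$ to be a smooth function of $p$ with a square-integrable gradient. The two demands are compatible only if $\cM$ is closed in $\cP$, and this is where (O) is needed.

\begin{lemma}\label{lem:closed}
Assume \textup{(O)}. If a sequence in $\cM$ converges in $L^2$ to $p\in\cP$, then $p\in\cM$.
\end{lemma}

The lemma assumes no uniform bound on the underlying Markov densities. It says that a Markov random field cannot degenerate while its family marginals converge to limits bounded away from $0$ and $\infty$.

We now use the standard construction of a smooth function with a given zero set. In the separable Hilbert space $\prod_{r\in\cR}L^2(\cX_r)$, write the complement of the closure of $\cM$ as a countable union of open balls with centers $z_i$ and radii $\rho_i$. Fix a smooth $\phi\ge0$ on $\mathbb R$ that is positive exactly on $(-\infty,1)$, and put
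\begin{equation}\label{eq:eps}
\eps(p)=\sum_{i\ge1}c_i\,\phi\big(\|p-z_i\|_2^2/\rho_i^2\big).
\end{equation}
Each summand has bounded derivatives of every order. Choose $c_i>0$ so that the $i$th summand and its first $i$ derivatives are bounded by $2^{-i}$. Then $\eps$ is infinitely differentiable on the Hilbert space. Under (O), its zero set in $\cP$ is $\cM$. These choices do not involve the data, and rescaling makes $\eps$ uniformly as small as desired.

Let $f_p$ solve \eqref{eq:score} with $\eps=\eps(p)$, and let $q^p\in\cQ$ be proportional to $e^{f_p}$. Our identifying restriction is
\begin{equation}\label{eq:rule}
\kappa_s(x_s\mid x_{N(s)})=
\begin{cases}
\mu_{\bar N(s)}(x_s\mid x_{N(s)}),&\text{if $\bar N(s)$ is available},\\
q^p(x_s\mid x_{N(s)}),&\text{otherwise}.
\end{cases}
\end{equation}
Like PAI, this is in general a missing-not-at-random assumption. It does not require $X$ itself to be Markov.

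\section{Statistical Theories}\label{sec:theory}

\subsection{Connections to PAI}

\begin{proposition}\label{prop:pai}
Assume \textup{(P)}. Then \textup{(O)} holds, and the size of some pattern in $\cR$ exceeds the treewidth of $G$. If also $G$ is connected and $\cR=\cR_k$ with $k\ge1$, then $k\ge(d+1)/2$.
\end{proposition}

In contrast, $\cR_k$ satisfies (O) as soon as $k>\delta(G)$. Suppose, for example, that each unit answers a random set of $k$ items and $G$ is connected and planar. PAI needs more than half of the items, whereas Theorem~\ref{thm:main} needs at most six.

\subsection{Exact Conditions and Recovery under MAR}

If regularity is not required, the answer is essentially the classical fact about clique marginals.

\begin{proposition}\label{prop:clique}
A valid MMG rule exists if and only if every clique is available.
\end{proposition}

Regularity requires more. In the finite case, call a proper subset $F\subset\cX$ a \emph{hidden face} if $F$ is the set of minimizers of some $f\in H$ and $F$ projects onto $\cX_r$ for every $r\in\cR$. The first requirement says that $F$ corresponds to a face of the marginal polytope \citep{eriksson}. The second says that no response pattern reveals a zero when $X$ is uniform on $F$.

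\begin{theorem}\label{thm:finite}
In the finite case, the following are equivalent.
\begin{enumerate}
\item[(a)] A valid and regular MMG rule exists.
\item[(b)] There is no hidden face.
\item[(c)] The rule \eqref{eq:rule} is well defined and has all the properties in Theorem~\ref{thm:main}.
\item[(d)] There is an infinitely differentiable MMG rule that recovers the truth under MAR. That is, $\Phi_p(x,r)=\pi_r(x_r)q(x)$ whenever $p_r(x_r)=\pi_r(x_r)q_r(x_r)$ for some $q\in\cQ$ and positive functions $\pi_r$ with $\sum_r\pi_r(x_r)=1$ for all $x$.
\end{enumerate}
\end{theorem}

In particular, (d) holds under (O), and hence under (P), where the recovery theorem of \citet{yang} covers only MCAR. The rule in (d) differs from PAI in general. It replaces the available-case marginals by maximizers of the observed-data likelihood, following \citet{gill}, and allows signed joint tables in order to keep the maximizer smooth.

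\subsection{Efficiency Theory}

Fix a bounded function $g$ of the whole vector $X$. Split an independent sample of size $n$ from $p\in\cP$ into two halves, with empirical measures $\mathbb P_1,\mathbb P_2$ and density estimates $\widehat p_1,\widehat p_2\in\cP$. The usual cross-fitted one-step estimator is
\[
\widehat\psi=\tfrac12\big\{\psi_g(\widehat p_1)+\mathbb P_2\varphi_{\widehat p_1}\big\}+\tfrac12\big\{\psi_g(\widehat p_2)+\mathbb P_1\varphi_{\widehat p_2}\big\}.
\]

\begin{corollary}\label{cor:eff}
Assume \textup{(O)} and use the rule \eqref{eq:rule}. If $\|\widehat p_i-p\|_\infty=o_P(n^{-1/4})$ for $i=1,2$, then $\widehat\psi$ is asymptotically linear with the efficient influence function $\varphi_p$. In particular,
\[
\sqrt n\,\{\widehat\psi-\psi_g(p)\}\Rightarrow N(0,\mathbb E\varphi_p^2).
\]
\end{corollary}

The densities to be estimated involve at most $\max_{r\in\cR}|r|$ variables, even when $g$ depends on all $d$ of them.

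\subsection{Graphical Limits on the Pattern Size}

Large degeneracy is a real obstruction, even in graphs whose largest cliques are edges.

\begin{theorem}\label{thm:lower}
Suppose that every pattern in $\cR$ has at most $k\ge1$ variables, and that either
\begin{enumerate}
\item[(i)] $\delta(G)\ge36k^2$, or
\item[(ii)] $\delta(G)\ge76k$ and $G$ has no cycle of length at most $k$.
\end{enumerate}
Then some finite state space has a hidden face. No valid and regular rule exists on that space, and none exists when the $\lambda_j$ are nonatomic.
\end{theorem}

The impossibility proof does not use the factorization \eqref{eq:mmg}, so it applies to every saturated model.

Let $k^*(G)$ be the least $k\ge1$ for which $\cR_k$ admits a valid and regular rule on all state spaces. Theorems~\ref{thm:main} and~\ref{thm:lower} give
\begin{equation}\label{eq:sandwich}
\tfrac16\sqrt{\delta(G)}<k^*(G)\le\delta(G)+1\qquad\text{for every graph }G.
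\end{equation}
If the girth exceeds $\delta(G)$, then $k^*(G)>\delta(G)/76$, so the upper bound has the right order. If $G$ is chordal, its largest clique has $\delta(G)+1$ vertices, and Proposition~\ref{prop:clique} shows that the upper bound is exact.

\begin{proposition}\label{prop:examples}
\textup{(i)} If $G$ contains a cycle and every pattern has at most two variables, no valid and regular rule exists on any state space.

\textup{(ii)} In the finite case, if $G$ has no triangle and $k\ge\lfloor\delta(G)/2\rfloor+2$, then $\cR_k$ admits a valid and regular rule.
\end{proposition}

Part (i) gives $k^*(G)=3$ for every graph of degeneracy two, including the square lattices. Part (ii) shows that (O) is not necessary in the finite case: it applies to the complete bipartite graph $K_{3,3}$ with $\cR_3$, where (O) fails.

\section{Discussion}\label{sec:discussion}

We have shown that MMG identification, together with recovery and efficiency theory, does not require any missing block to be observed in full. The pattern size needed is controlled from both sides by the degeneracy of the graph.

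The bounds in \eqref{eq:sandwich} do not match for general graphs. Our construction pays for every edge inside a pattern, and we do not know whether $k^*(G)$ is always of order $\delta(G)$. The exact characterization and recovery under MAR are proved only in the finite case. For continuous variables we assume bounded log-densities.

The results also have practical limits. Imputation under \eqref{eq:rule} is local, but fitting $q^p$ uses all cliques. The calibration \eqref{eq:eps} is not unique, and outside $\cM$ its choice is part of the identifying assumption. We make no claim about its computational cost. A more convenient calibration with the same properties would be useful in applications.

\appendix
\section{Proofs}

In the Appendix, $E$ denotes expectation under $\lambda$.

\subsection{Proof of Lemma~\ref{lem:exist}}

We first prove a supremum-norm bound for the linearized equation.

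\begin{lemma}\label{lem:sup}
Let $w$ be measurable with $0<a\le w\le b$, and define $Th=\Pi(wh)$. Then $T$ has a bounded inverse on $H$ in the $L^2$ norm, and on $H_\infty$ in the supremum norm.
\end{lemma}

\begin{proof}
On $H$, the operator $T$ is bounded and self-adjoint, and $E[hTh]\ge aE[h^2]$. Hence it has a bounded inverse. Now let $h\in H$ and $u=Th$ with $\|u\|_\infty\le1$, and put $h_C=\Pi_Ch$. We show by induction on $|S|$ that, for all cliques $S\subseteq C$, the function $E[h_C^2\mid x_S]$ is almost everywhere bounded by a constant depending only on $a,b,d$. Taking $S=C$ then bounds $\|h\|_\infty$.

Fix $S$ and write $h=h'+h''$, where $h'=\sum_{C\supseteq S}h_C$. If $C\not\supseteq S$, then $E[h_C^2\mid x_S]=E[h_C^2\mid x_{S\cap C}]$, which is bounded by the induction hypothesis. Thus $E[h''^2\mid x_S]\le K^2$ for a constant $K$. For $S=\emptyset$ this holds because $h''=0$.

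For every clique $C$ we have $E[wh\mid x_C]=E[u\mid x_C]$. Multiply by $h_C$, condition on $x_S$, and sum over $C\supseteq S$ to get $E[whh'\mid x_S]=E[uh'\mid x_S]$. Therefore
\[
aE[h'^2\mid x_S]\le E[uh'\mid x_S]-E[wh''h'\mid x_S]\le(1+bK)\,E[h'^2\mid x_S]^{1/2}.
\]
Since $E[h'^2\mid x_S]$ is finite almost everywhere, it is at most $(1+bK)^2/a^2$. Two distinct cliques containing $S$ differ in a coordinate outside $S$, so the terms of $h'$ are orthogonal given $x_S$. Each of them therefore obeys the same bound.
\end{proof}

We now prove Lemma~\ref{lem:exist}. Two solutions $f,f'$ satisfy $E[(\ell_\eps(f)-\ell_\eps(f'))(f-f')]=0$. Since $\ell_\eps$ is strictly increasing, $f=f'$.

Let $\eps\ne0$ and $\eta\in H_\infty$. Then $a\le\ell_\eps'\le b$ with $a=\eps^2$ and $b=\eps^2+1/(4\eps^2)$. The map
\[
f\mapsto\Pi\{f-\ell_\eps(f)/b\}+\eta/b
\]
is a contraction of $H$ with constant $1-a/b$. Its fixed point satisfies $\Pi\ell_\eps(f)=\eta$. Write $\ell_\eps(f)=\ell_\eps(0)+wf$ with $a\le w\le b$. Then $\Pi(wf)=\eta-\ell_\eps(0)$ is bounded, so $f\in H_\infty$ by Lemma~\ref{lem:sup}. \qed

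\subsection{Proof of Lemma~\ref{lem:closed}}

Let $(\pi^n_rq^n_r)_r\to p$ in $L^2$. Then $\pi_r^n\to\pi_r=\int p_r>0$ and $q_r^n\to p_r/\pi_r$ in $L^1$. Hence there is a constant $B$ such that, for every available $A$, the marginal $q_A^n$ converges in $L^1$ to a function with values in $[1/B,B]$. This has the following consequence.
\begin{itemize}
\item[$(*)$] Let $A$ be available, and consider a sequence of events in $(x,y)\in\cX\times\cX$ that depend on $x$ only through $x_A$. If their probabilities tend to zero under $\lambda\otimes\lambda$, they also tend to zero under $(q^n\lambda)\otimes\lambda$.
\end{itemize}
Choose a version of $f^n=\log q^n$ that is everywhere a sum of bounded clique functions. In this proof, $X,Y,Z$ are independent with law $\lambda$. Call a sequence of random variables $W_n$ \emph{eventually bounded} if there is a single constant $L$ with $\Pr(|W_n|>L)\to0$. Finite sums of such sequences are eventually bounded.

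\emph{Step 1: bounding the increments.} Number the variables as in (O) and put
\[
\theta_j^n(x;y)=f^n(x_{\le j},y_{>j})-f^n(x_{<j},y_{\ge j}).
\]
Only cliques containing $j$ contribute, so $\theta_j^n$ depends only on $(x_{F_j},y_{\ge j})$. We show that $\theta_j^n(X;Y)$ is eventually bounded, by downward induction on $j$.

Suppose this holds with constant $L$ for all $i>j$, which is vacuous when $j=d$. Let $x'$ be $x$ with $x_j$ replaced by $y_j$. Since $\sum_{i>j}\theta_i^n(x;y)=f^n(x)-f^n(x_{\le j},y_{>j})$, we have
\begin{equation}\label{eq:increment}
f^n(x')-f^n(x)=-\theta_j^n(x;y)+\sum_{i>j}\{\theta_i^n(x';y)-\theta_i^n(x;y)\}.
\end{equation}
Let $D_n$ be the event that $|\theta_i^n(x;y)|>L$ or $|\theta_i^n(x';y)|>L$ for some $i>j$. For such $i$, the variables $\theta_i^n(X';Y)$ and $\theta_i^n(X;Y)$ have the same law, and both involve $X$ only through $X_{F_i}$. By $(*)$ and a union bound,
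\[
\beta_n(x_{F_j},y)=\int q^n(x)1_{D_n}(x,y)\,d\lambda(x_{V\setminus F_j})
\]
tends to zero in $L^1$.

Outside $D_n$, equation \eqref{eq:increment} gives $q^n(x')\ge\exp\{-\theta_j^n(x;y)-2dL\}\,q^n(x)$. Integrate over $x_{V\setminus F_j}$, on which $\theta_j^n$ does not depend:
\[
q^n_{F_j}(x'_{F_j})\ge\exp\{-\theta_j^n(x;y)-2dL\}\,\big\{q^n_{F_j}(x_{F_j})-\beta_n(x_{F_j},y)\big\}.
\]
At $(X,Y)$, with probability tending to one, the left side is at most $2B$ and the last factor is at least $1/(2B)$. On that event $\theta_j^n\ge-2dL-\log(4B^2)$. Exchanging $X_j$ and $Y_j$ preserves the law of $(X,Y)$ and reverses the sign of $\theta_j^n$. This gives the matching upper bound and completes the induction. Summing over $j$ shows that $f^n(X)-f^n(Y)$ is eventually bounded.

\emph{Step 2: truncating the potentials.} M\"obius inversion gives
\[
f^n(x)=f^n(y)+\sum_{\emptyset\ne C\in\cC}h_C^n(x_C;y),\qquad h_C^n(x_C;y)=\sum_{A\subseteq C}(-1)^{|C\setminus A|}f^n(x_A,y_{V\setminus A}).
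\]
The terms for sets that are not cliques vanish because $f^n$ is a sum of clique functions. The signs in $h_C^n$ sum to zero, so $h_C^n(X_C;Y)$ is a signed sum of the differences $f^n(X_A,Y_{V\setminus A})-f^n(Z)$. Each difference has the law of $f^n(X)-f^n(Y)$. Hence $h_C^n(X_C;Y)$ is eventually bounded.

By Fubini's theorem, there are a constant $L'$ and points $y^n$ such that
\[
U_n=\{x:|h_C^n(x_C;y^n)|>L'\text{ for some nonempty }C\in\cC\}
\]
satisfies $\lambda(U_n)\to0$. Truncate each $h_C^n(\cdot\,;y^n)$ at $\pm L'$, and let $\tilde q^n\in\cQ$ be proportional to the exponential of their sum. All the $\tilde q^n$ take values in one interval $[1/K,K]$. Outside $U_n$, the densities $q^n$ and $\tilde q^n$ are proportional. Both give $U_n$ vanishing mass; for $q^n$ this follows from $(*)$, since cliques are available. Thus $\|q^n-\tilde q^n\|_1\to0$.

\emph{Step 3: passing to the limit.} By Step 2, $\Pi\tilde q^n=\sum_C\Pi_C\tilde q^n_C$ converges in $L^1$. For $h=\log\tilde q^n-\log\tilde q^{n'}\in H_\infty$,
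\[
K^{-1}E[h^2]\le E[(\tilde q^n-\tilde q^{n'})h]=E[h\,\Pi(\tilde q^n-\tilde q^{n'})]\le2\log K\,\|\Pi(\tilde q^n-\tilde q^{n'})\|_1 .
\]
So $\log\tilde q^n$ converges in $L^2$ to some $f\in H$ with $|f|\le\log K$. Then $\tilde q^n\to q=e^f$ in $L^2$, and $q\in\cQ$. Its marginals are $q_r=p_r/\pi_r$, which proves $p\in\cM$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We use (O) only through the availability of the cliques and the conclusion of Lemma~\ref{lem:closed}.

\emph{Identification and (i).} If $p\notin\cM$, then $\eps(p)>0$ and Lemma~\ref{lem:exist} gives a unique $f_p$. If $p=(\pi_rq_r)_r\in\cM$, then $\eps(p)=0$ and the unique solution is $f_p=\log q$. Hence \eqref{eq:mmg} and \eqref{eq:rule} determine one density $\Phi_p$. For $s\in S(r)$ we have $N(s)\subseteq r$, so integrating out $x_{\bar r}$ returns $p_r$. Part (i) holds by construction.

\emph{Part (ii).} On $\cM$, both cases of \eqref{eq:rule} equal $q(x_s\mid x_{N(s)})$. A clique meets at most one member $s$ of $S(r)$, and it then lies in $\bar N(s)$. The factorization of $q$ therefore gives $\prod_{s\in S(r)}q(x_s\mid x_{N(s)})=q(x_{\bar r}\mid x_r)$. Thus $\Phi_p(x,r)=\pi_rq(x)$.

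\emph{Part (iii).} The map $(f,p)\mapsto\Pi\ell_{\eps(p)}(f)-\eta(p)$ from $H_\infty\times\cP$ to $H_\infty$ is infinitely differentiable. Indeed, it is composed of $\eps$, bounded linear maps, and products, exponentials and inverses in the Banach algebra $L^\infty$. Its derivative in $f$ at $(f_p,p)$ is
\[
T_ph=\Pi(w_ph),\qquad w_p=\ell'_{\eps(p)}(f_p).
\]
The weight $w_p$ is bounded away from $0$ and $\infty$, also when $\eps(p)=0$. By Lemma~\ref{lem:sup}, $T_p$ is invertible on $H_\infty$. The implicit function theorem gives a smooth local solution, which equals $f_p$ by uniqueness. So $f_p$, and hence $\Phi_p$, is infinitely differentiable in $p$.

For regularity, consider the following property of a smooth map between open subsets of $L^\infty$ spaces: its derivative is bounded as an operator between the $L^2$ norms, and it varies continuously in that operator norm as the base point varies in the supremum norm. This property is preserved by composition. It holds for sums, products, exponentials, inverses and partial integration, and it holds for $\eps$ by construction. It therefore holds for $\eta$. Differentiating \eqref{eq:score} in a direction $\dot p$ gives
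\[
\dot f=T_p^{-1}\big\{\dot\eta-\dot\eps\,\Pi(\partial_\eps\ell_\eps)(f_p)\big\}.
\]
As an operator on $H$, $T_p$ is invertible and continuous in $p$, because $w_p$ is continuous in the supremum norm. So the property holds for $f_p$, then for $\Phi_p$, and then for $\psi_g$.

The Riesz theorem now represents the derivative of $\psi_g$ by a square-integrable function. Centering this function under $p$ does not change the derivative, since $\sum_r\int\dot p_r=0$. The result is $\varphi_p$, and $p\mapsto\varphi_p$ is continuous into $L^2$. \qed

\subsection{Proof of Proposition~\ref{prop:pai}}

Fix $r\in\cR$ and number its variables first. Then $F_j\subseteq r$ for $j\in r$, and $F_j\subseteq\bar N(s)$ for $j\in s\in S(r)$. This proves (O). The star with center $r$ and leaves $\bar N(s)$, $s\in S(r)$, is a tree decomposition of $G$ whose bags are all available. This proves the treewidth bound.

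The last claim is trivial for $k=d$. For $k<d$, choose a connected set $s$ with $d-k$ vertices. It is a connected pattern of $\cR_k$ and $N(s)\ne\emptyset$, so (P) gives $d-k+1\le k$. \qed

\subsection{Proof of Proposition~\ref{prop:clique}}

If every clique is available, use \eqref{eq:rule} with $\eps(p)=1\{p\notin\cM\}$. The arguments for identification and validity in Theorem~\ref{thm:main} apply unchanged.

Conversely, suppose a clique $C$ is not available. Choose nonzero functions $u_j(x_j)$ with mean zero and $|u_j|\le1/2$. The densities $1$ and $1+\prod_{j\in C}u_j$ are distinct members of $\cQ$ with the same marginal on every pattern. No rule can recover both. \qed

\subsection{Proof of Theorem~\ref{thm:finite}}

We prove the impossibility statement in a form that also covers continuous variables.

\begin{lemma}\label{lem:face}
Suppose that measurable maps $\tau_j$ send $\cX_j$ onto finite sets $\mathcal Y_j$, with every fiber of positive measure. If $\prod_j\mathcal Y_j$ has a hidden face, then no valid and regular rule exists on $\cX$.
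\end{lemma}

\begin{proof}
Compose the function defining the face with the $\tau_j$, and call the result $f\in H_\infty$. Shift and rescale it so that its minimum is $0$ and its least positive value is $1$. For $0<t\le1$, let $q^t\in\cQ$ be proportional to $t^{f}$, and let $q^0$ be proportional to $1\{f=0\}$. Put $p^t_r=q_r^t/|\cR|$. Then $\|p^t-p^0\|_\infty=O(t)$. Because the face is hidden, each $p_r^0$ takes finitely many values, all positive. Thus $p^0\in\cP$.

Let $g=1\{f>0\}$. For a valid rule and $t>0$,
\[
t\,\lambda(f=1)\le\psi_g(p^t)=\int gq^t\,d\lambda=O(t).
\]
Suppose $\psi_g$ is differentiable at $p^0$. By continuity, $\psi_g(p^0)=0$. Since $\psi_g\ge0$ on the open set $\cP$, its derivative at $p^0$ vanishes. Hence $\psi_g(p^t)=o(t)$, which contradicts the lower bound.
\end{proof}

Lemma~\ref{lem:face} gives (a)$\Rightarrow$(b). In finite dimension, each of (c) and (d) implies (a). It remains to derive (c) and (d) from (b).

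First, every clique is available. Otherwise, take an unavailable clique $C$ and maps $u_j$ from $\cX_j$ onto $\{-1,1\}$. The minimizers of $\prod_{j\in C}u_j$ would form a hidden face.

Next, let $\cM'\supseteq\cM$ be the set of MAR observed laws described in (d). We show that $\cM'$ and $\cM$ are closed in $\cP$. Let $p_r^n=\pi_r^n(x_r)q_r^n\to p_r$ with $p\in\cP$. Since $\pi_r^n\le1$, the $q_r^n$ are bounded below uniformly in $n$. Suppose $a_n=\max\log q^n-\min\log q^n$ is unbounded. Along a subsequence, $a_n\to\infty$ and
\[
(\max\log q^n-\log q^n)/a_n\to f\in H,
\]
where $\min f=0$ and $\max f=1$. Then $q^n(x)\to0$ wherever $f(x)>0$. The lower bound on $q_r^n$ forces $\{f=0\}$ to project onto every $\cX_r$, contradicting (b). So $a_n$ is bounded, and a subsequence of $q^n$ converges to some $q\in\cQ$. Along it, $\pi_r^n\to p_r/q_r$. These limits are positive and sum to one, and they are constant if the $\pi_r^n$ are. Both sets are therefore closed. The proof of Theorem~\ref{thm:main} now gives (c).

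For (d), let $\mathcal N$ be the set of families of marginals $(\nu_r)_{r\in\cR}$, where $\nu$ is a real function on $\cX$ with $\int\nu=1$ and all $\nu_r>0$. The function $\nu$ itself may take negative values. The set $\mathcal N$ is nonempty, bounded, convex, and open in its affine hull. On $\mathcal N$, the function $\sum_r\int p_r\log\nu_r$ has negative definite Hessian and tends to $-\infty$ at the boundary. It thus has a unique maximizer, which is smooth in $p$ by the implicit function theorem. Since cliques are available, the maximizer determines
\[
\eta'(p)=\sum_{C\in\cC}\Pi_C\nu_C .
\]
Let $p_r=\pi_r(x_r)q_r$ be as in (d). For every $h$ with $\int h=0$,
\[
\sum_r\int\frac{p_r}{q_r}\,h_r=\int\Big\{\sum_r\pi_r(x_r)\Big\}h=0 .
\]
So the maximizer is $(q_r)_r$, and $\eta'(p)=\Pi q$.

Repeat the construction of Section~\ref{sec:learning} with $\eta'$ and $\cM'$ in place of $\eta$ and $\cM$, and put $\kappa_s=q^p(x_s\mid x_{N(s)})$ for every $s$. The proof of Theorem~\ref{thm:main} shows that this rule is well defined and infinitely differentiable. On $\cM'$ we have $q^p=q$, so $\Phi_p(x,r)=p_r(x_r)q(x_{\bar r}\mid x_r)=\pi_r(x_r)q(x)$. \qed

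\subsection{Proof of Corollary~\ref{cor:eff}}

Write $\mathbb P$ for expectation under $p$. The second derivative of $\psi_g$ is bounded near $p$. A Taylor expansion at $\widehat p_1$ gives
\[
\psi_g(\widehat p_1)+\mathbb P\varphi_{\widehat p_1}-\psi_g(p)=O_P(\|\widehat p_1-p\|_\infty^2)=o_P(n^{-1/2}).
\]
By the last step in the proof of Theorem~\ref{thm:main}, $\|\varphi_{\widehat p_1}-\varphi_p\|_2\to0$ in probability. Chebyshev's inequality, applied conditionally on the first half, gives $(\mathbb P_2-\mathbb P)(\varphi_{\widehat p_1}-\varphi_p)=o_P(n^{-1/2})$. Hence
\[
\psi_g(\widehat p_1)+\mathbb P_2\varphi_{\widehat p_1}-\psi_g(p)=\mathbb P_2\varphi_p+o_P(n^{-1/2}).
\]
Average this with the same identity for the other half and apply the central limit theorem. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We use three published results.
\begin{itemize}
\item Mader's theorem: a graph of average degree at least $4K$ has a $K$-connected subgraph \citep[Theorem~1.4.3]{diestel}.
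\item The Nash-Williams--Tutte theorem: a $2m$-edge-connected graph has $m$ edge-disjoint spanning trees \citep[Corollary~2.4.2]{diestel}.
\item Weil's bound: if $a_0,\dots,a_t$ are distinct elements of the field $\F_Q$, and the multiplicative characters $\chi_0,\dots,\chi_t$ are not all trivial, then
\[
\Big|\sum_{\beta\notin\{a_0,\dots,a_t\}}\prod_{i=0}^t\chi_i(\beta-a_i)\Big|\le t\sqrt Q .
\]
This is Theorem~5.41 of \citet{lidl}, after writing each $\chi_i$ as a positive power of one character of order $Q-1$.
\end{itemize}
The construction places a conserved charge on the graph, as in the formulas of \citet{tseitin}. The charge is the syndrome of a standard deep hole of a Reed--Solomon code, so at least $m$ defects are needed to carry it. We show that the values on any one pattern can be completed with exactly $m$ defects. The counting in Step 3 uses the character-sum method applied to these codes by \citet{cheng}. The specialization to spanning trees in Step 4 comes from rigidity theory \citep{whiteley}.

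\emph{Step 1: a highly connected subgraph.} In case (i), put $e_0=k(k-1)/2$ and $K=9k^2$. In case (ii), put $e_0=k-1$ and $K=19k$. In both cases every pattern spans at most $e_0$ edges, and $m=6e_0+1$ satisfies $K-k\ge3m$. Since $\delta(G)\ge4K$, Mader's theorem gives a $K$-connected subgraph $\Gamma$, with edge set $\mathcal E$. For every $r\in\cR$, the graph $\Gamma-r$ is $3m$-connected. It is therefore $3m$-edge-connected and has minimum degree at least $3m$. From now on, all edges are edges of $\Gamma$.

\emph{Step 2: the states and the potential.} By Dirichlet's theorem, take a large prime $Q\equiv1\pmod{|\mathcal E|}$. Assign to the edges the distinct cosets $\Lambda_e$ of the subgroup of index $|\mathcal E|$ in $\F_Q^\times$. For large $Q$, each has at least $m$ elements. In $\F_Q^m$, put
\[
\gamma(\alpha)=(1,\alpha,\dots,\alpha^{m-1}),\qquad z^*=(0,\dots,0,1).
\]
Any $m$ vectors $\gamma(\alpha)$ with distinct labels $\alpha$ form a basis. Let $\mathrm{wt}(z)$ be the least number of vectors $\gamma(\alpha)$ whose span contains $z$. This weight is subadditive.

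Pairing with the coefficient vector of a polynomial $P$ of degree less than $m$ sends $\gamma(\alpha)$ to $P(\alpha)$, and sends $z^*$ to the coefficient of degree $m-1$. Any set of fewer than $m$ labels is annihilated by a monic polynomial of degree $m-1$. Hence $\mathrm{wt}(z^*)=m$. Lagrange interpolation gives, for every set $J$ of $m$ labels,
\begin{equation}\label{eq:lagrange}
z^*=\sum_{\alpha\in J}\frac{\gamma(\alpha)}{\prod_{\alpha'\in J\setminus\{\alpha\}}(\alpha-\alpha')}.
\end{equation}

Put $c_v=z^*$ at one vertex of $\Gamma$ and $c_v=0$ at the others. A state of a vertex $v$ of $\Gamma$ is a tuple $x_v=(x_{v,e})_{e\ni v}$ such that
\[
x_{v,e}\in\{y\gamma(\alpha):y\in\F_Q,\ \alpha\in\Lambda_e\},\qquad\sum_{e\ni v}x_{v,e}=c_v .
\]
There are at least two states, because $v$ has more than $m$ edges. Variables outside $\Gamma$ are binary and play no role. For $e=uv$, put $z_e=x_{u,e}+x_{v,e}$, and define
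\[
f(x)=\sum_{e\in\mathcal E}\mathrm{wt}(z_e).
\]
This is a sum of edge functions, so $f\in H$. Since $\sum_ez_e=z^*$, we have $f\ge m$. Steps 3 and 4 show that any $x_r$, $r\in\cR$, extends to a configuration with $f=m$.

\emph{Step 3: completing the charge.} Fix $r$ and $x_r$. On an edge with both ends in $r$, the vector $z_e$ is a combination of at most two $\gamma(\alpha)$ with $\alpha\in\Lambda_e$. Merge equal labels and drop zero terms. The sum of $z_e$ over these edges then has the form $\sum_{i=1}^ty_i\gamma(\alpha_i)$, with $t\le2e_0$, distinct $\alpha_i$ and nonzero $y_i$. These edges contribute at most $t$ to $f$.

Put $N=m-t$, so that $2t<N\le m$, and choose distinct edges $e_1,\dots,e_N$ of $\Gamma-r$. We claim that there are $\beta_l\in\Lambda_{e_l}$ with
\begin{equation}\label{eq:products}
\prod_{l=1}^N(\alpha_i-\beta_l)=b_i:=\Big\{y_i\prod_{i'\ne i}(\alpha_i-\alpha_{i'})\Big\}^{-1},\qquad i=1,\dots,t .
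\end{equation}
There is nothing to prove if $t=0$. Otherwise, all factors are nonzero because the cosets are disjoint. By orthogonality of characters, the number of solutions is
\[
(Q-1)^{-t}\sum_{\chi_1,\dots,\chi_t}\ \prod_{i=1}^t\overline{\chi_i(b_i)}\ \prod_{l=1}^N\Big\{\sum_{\beta\in\Lambda_{e_l}}\prod_{i=1}^t\chi_i(\alpha_i-\beta)\Big\}.
\]
The indicator of a coset containing $\beta_0$ is the average of $\chi_0(\beta/\beta_0)$ over the characters with $\chi_0^{|\mathcal E|}=1$. Apply Weil's bound at the points $0,\alpha_1,\dots,\alpha_t$. Each sum in braces has modulus at most $t\sqrt Q$ unless $\chi_1,\dots,\chi_t$ are all trivial. The number of solutions is therefore at least
\[
|\mathcal E|^{-N}(Q-1)^{N-t}-(t\sqrt Q)^N .
\]
Since $N-t>N/2$, this is positive once $Q$ exceeds a bound depending only on $m$ and $|\mathcal E|$. This proves the claim.

By \eqref{eq:lagrange} and \eqref{eq:products}, there are scalars $y'_l$ with
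\[
z^*=\sum_{i=1}^ty_i\gamma(\alpha_i)+\sum_{l=1}^Ny'_l\gamma(\beta_l).
\]
Assign $y'_l\gamma(\beta_l)$ to one end of $e_l$ and $0$ to the other. On each edge $e=uv$ with $u\in r$ and $v\notin r$, put $x_{v,e}=-x_{u,e}$. The values assigned so far, including those given by $x_r$, sum to $z^*$.

\emph{Step 4: meeting the vertex constraints at no cost.} For each of the $n'$ vertices $v$ of $\Gamma-r$, let $d_v$ be $c_v$ minus the sum of the values already assigned at $v$. The vertices in $r$ already satisfy their constraints, so $\sum_vd_v=0$.

After $e_1,\dots,e_N$ are deleted, $\Gamma-r$ is still $2m$-edge-connected. It thus contains $m$ edge-disjoint spanning trees. Orient their edges. On a tree edge $e$, put $y_e\gamma(\zeta_e)$ at the head and its negative at the tail. Put $0$ at both ends of every remaining edge. All these edges have $z_e=0$.

For fixed labels $\zeta_e$, the scalars $(y_e)$ map linearly to the sums at the vertices. This is a map from $\F_Q^{m(n'-1)}$ to the space of families $(d_v)$ with sum zero, which has the same dimension. Its determinant is a polynomial of degree less than $m$ in each $\zeta_e$.

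The polynomial is not zero. To see this, give all edges of a tree the same label, with different labels for different trees. Expand the $d_v$ in the resulting basis of $\F_Q^m$. Each coordinate sums to zero and can be routed along its own tree, so the map is onto.

Since $|\Lambda_e|\ge m$, the polynomial cannot vanish on all of $\prod_e\Lambda_e$. Choose $\zeta_e\in\Lambda_e$ where it is nonzero, and solve for the $y_e$. This gives a legal configuration extending $x_r$, with $f\le t+N=m$.

\emph{Step 5: the face is proper.} In a configuration with $f=m$, at most $m$ edges have $z_e\ne0$. Any vertex $v$ of $\Gamma$ thus has at least $2m\ge m+1$ edges with $z_e=0$. On $m+1$ of them, write $x_{v,e}$ as a multiple of $\gamma(\alpha_e)$ with $\alpha_e\in\Lambda_e$. These vectors satisfy a nontrivial relation $\sum_ea_e\gamma(\alpha_e)=0$. Adding $a_e\gamma(\alpha_e)$ to each $x_{v,e}$ gives another legal state and increases $f$.

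Hence $\{f=m\}$ is a hidden face. Lemma~\ref{lem:face} completes the proof, since a nonatomic space can be divided into any finite number of sets of positive measure. \qed

\subsection{Proof of Proposition~\ref{prop:examples}}

(i) We use the familiar frustrated cycle. Let $v_1,\dots,v_n$ be a cycle, take binary states, and put
\[
f(x)=\sum_{i<n}1\{x_{v_i}\ne x_{v_{i+1}}\}+1\{x_{v_n}=x_{v_1}\}.
\]
Call an edge violated if its term is $1$. The possible sets of violated edges are exactly the sets of odd size. So $f$ is nonconstant and has minimum $1$. Fix the values at two vertices of the cycle. Exactly one of the two arcs between them must then contain an odd number of violated edges. Fill in that arc with one violation and the other with none. Thus $\{f=1\}$ is a hidden face. Lemma~\ref{lem:face} applies because no $\lambda_j$ is a point mass.

(ii) Suppose a nonconstant $f\in H$ defines a hidden face. Let $U$ be the set of variables on which $f$ depends. Fixing the other variables expresses $f$ as a sum of vertex and edge functions on $U$. Choose $v\in U$ with at most $\delta(G)$ neighbors in $U$, and values $a,b$ such that
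\[
\Delta(x)=f(a,x_{-v})-f(b,x_{-v})=c+\sum_{u\in U\cap N(\{v\})}h_u(x_u)
\]
is not identically zero. Let $\omega_u=\max h_u-\min h_u$. Let $S$ consist of the $k-1$ neighbors with the largest $\omega_u$, or of all of them if there are fewer. The set $S\cup\{v\}$ is available.

Some minimizer of $f$ has $x_v=a$ and maximizes every $h_u$, $u\in S$; at this point $\Delta\le0$. Another has $x_v=b$ and minimizes every $h_u$, $u\in S$; at this point $\Delta\ge0$. Subtracting gives $\sum_{u\in S}\omega_u\le\sum_{u\notin S}\omega_u$. If $v$ has any neighbors in $U$, then $S$ contains more than half of them, including those with the largest $\omega_u$. So every $\omega_u$ is zero and $\Delta$ is constant. The two inequalities give $\Delta\equiv0$, a contradiction. Theorem~\ref{thm:finite} completes the proof. \qed

\begin{thebibliography}{99}

\bibitem[Ben-David(2014)]{bendavid}
E.~Ben-David. Sharper lower and upper bounds for the Gaussian rank of a graph. arXiv:1406.4777, 2014.

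\bibitem[Berrett and Samworth(2023)]{berrett}
T.~B. Berrett and R.~J. Samworth. Optimal nonparametric testing of missing completely at random and its connections to compatibility. \emph{The Annals of Statistics}, 51(5):2170--2193, 2023.

\bibitem[Chandrasekaran et~al.(2007)]{chandra}
V.~Chandrasekaran, J.~K. Johnson, and A.~S. Willsky. Maximum entropy relaxation for graphical model selection given inconsistent statistics. In \emph{IEEE Workshop on Statistical Signal Processing}, 2007.

\bibitem[Chen(2022)]{chen}
Y.-C. Chen. Pattern graphs: a graphical approach to nonmonotone missing data. \emph{The Annals of Statistics}, 50(1):129--146, 2022.

\bibitem[Cheng and Wan(2007)]{cheng}
Q.~Cheng and D.~Wan. On the list and bounded distance decodability of Reed--Solomon codes. \emph{SIAM Journal on Computing}, 37(1):195--209, 2007.

\bibitem[Diestel(2017)]{diestel}
R.~Diestel. \emph{Graph Theory}. Springer, fifth edition, 2017.

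\bibitem[Eriksson et~al.(2006)]{eriksson}
N.~Eriksson, S.~E. Fienberg, A.~Rinaldo, and S.~Sullivant. Polyhedral conditions for the nonexistence of the MLE for hierarchical log-linear models. \emph{Journal of Symbolic Computation}, 41(2):222--233, 2006.

\bibitem[Gill et~al.(1997)]{gill}
R.~D. Gill, M.~J. van der Laan, and J.~M. Robins. Coarsening at random: characterizations, conjectures, counter-examples. In \emph{Proceedings of the First Seattle Symposium in Biostatistics}, pages 255--294. Springer, 1997.

\bibitem[Hoang et~al.(2026)]{hoang}
T.-D. Hoang, A.~Bissoto, T.~Fl\"uhmann, D.~Herzig, C.~Nakas, L.~Bally, and L.~M. Koch. Learning causal normalizing flows from incomplete data via observed-data likelihood. arXiv:2609.37664, 2026.

\bibitem[Lauritzen(1996)]{lauritzen}
S.~L. Lauritzen. \emph{Graphical Models}. Oxford University Press, 1996.

\bibitem[Lidl and Niederreiter(1997)]{lidl}
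R.~Lidl and H.~Niederreiter. \emph{Finite Fields}. Cambridge University Press, second edition, 1997.

\bibitem[Little(1993)]{little}
R.~J.~A. Little. Pattern-mixture models for multivariate incomplete data. \emph{Journal of the American Statistical Association}, 88(421):125--134, 1993.

\bibitem[Malinsky et~al.(2022)]{malinsky}
D.~Malinsky, I.~Shpitser, and E.~J. Tchetgen Tchetgen. Semiparametric inference for nonmonotone missing-not-at-random data: the no self-censoring model. \emph{Journal of the American Statistical Association}, 117(539):1415--1423, 2022.

\bibitem[Phung et~al.(2025)]{phung}
T.~Phung, K.~Reese, I.~Shpitser, and R.~Bhattacharya. Recursive equations for imputation of missing not at random data with sparse pattern support. arXiv:2507.16107, 2025.

\bibitem[Robins(1997)]{robins}
J.~M. Robins. Non-response models for the analysis of non-monotone non-ignorable missing data. \emph{Statistics in Medicine}, 16(1):21--37, 1997.

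\bibitem[Sadinle and Reiter(2017)]{sadinle}
M.~Sadinle and J.~P. Reiter. Itemwise conditionally independent nonresponse modelling for incomplete multivariate data. \emph{Biometrika}, 104(1):207--220, 2017.

\bibitem[Simas et~al.(2026)]{simas}
A.~B. Simas, J.~Wallin, and Z.~Xiong. A formulation of missing data models in two distribution spaces. arXiv:2612.38420, 2026.

\bibitem[Tseitin(1968)]{tseitin}
G.~S. Tseitin. On the complexity of derivation in propositional calculus. In \emph{Studies in Constructive Mathematics and Mathematical Logic, Part II}, 1968.

\bibitem[Whiteley(1988)]{whiteley}
W.~Whiteley. The union of matroids and the rigidity of frameworks. \emph{SIAM Journal on Discrete Mathematics}, 1(2):237--255, 1988.

\bibitem[Yang and Chen(2025)]{yang}
Y.~Yang and Y.-C. Chen. Markov missing graph: a graphical approach for missing data imputation. arXiv:2509.03410, 2025.

\end{thebibliography}

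\end{document}
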